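# Prescribing the Expected Residual of a Stochastic Vector Variational Inequality, with an Application to Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

We study the expected residual that Ma, Huang, Wu, and O'Regan associate with a stochastic vector variational inequality. The criteria are $M_jx+Q_j(\omega)$, $j=1,\ldots,p$, where $p\ge2$ and the matrices are fixed and positive definite. Only the law of $Q$ is chosen, and it must have a continuous, compactly supported density. On $\mathbb R^n$, if some difference $M_i-M_j$ is nonsingular, then on any ball every smooth function is exactly an expected residual, up to a positive factor and an additive constant. A difference of rank $r$ gives the same freedom in $r$ variables, and this number is optimal for two criteria. Consequently, stationary points are global minimizers for every such law if and only if all the matrices coincide. When $r\ge1$, any nonempty compact subset of a fixed $r$-dimensional subspace can be the almost sure set of accumulation points of sample average solutions, and convergence to a unique minimizer can be arbitrarily slow. After rescaling, the examples work on every closed convex feasible set with an interior point.

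## 1. Introduction

Ma, Huang, Wu, and O'Regan [1] obtained a gap function for the vector variational inequality (VVI) by minimizing Fukushima's regularized gap function [2] over the weights of the criteria. For positive definite Jacobians, they showed that its first-order stationary points are global minimizers [1, Theorem 10 and Corollary 11]. For random data, they averaged this gap function, following the expected residual minimization (ERM) method of Chen and Fukushima [3]. They proved that, for affine data, accumulation points of sample average approximation (SAA) solutions solve the ERM problem [1, Theorem 16].

Related results are mostly sufficient conditions for good behavior. For scalar problems, Luo and Lin [4] proved convergence of discretized ERM problems, and Agdeppa, Yamashita, and Fukushima [5] gave conditions for convexity. For vector problems, Zhao, Zhang, Yang, and Lin [6] and Dong, Tang, and Qiu [7] analyzed further ERM models and their approximations. It is natural to ask whether the stationarity theorem of [1] survives the expectation. One may also ask whether its convergence theorem can be supplemented by a rate or by information on the limit set.

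We show that neither improvement is possible on $\mathbb R^n$ once two of the matrices differ. The reason is an exact representation theorem. For example, take
$$F_1=x+Q_1,\qquad F_2=(1+\varepsilon)x+Q_2,\qquad \varepsilon>0.$$
The solution set of each scenario is a line segment. Nevertheless, a suitable bounded law of $(Q_1,Q_2)$ makes the expected residual equal to $\alpha f+\beta$ on a given ball, where $f$ is any given smooth function and $\alpha>0$. This behavior comes from the order of operations in [1]. If the weights were optimized after taking the expectation, the objective in this example would be semialgebraic and would depend only on the first two moments of $Q$.

We know of no earlier representation theorem for expected residuals. The closest result in spirit is the Sonnenschein–Mantel–Debreu theorem on aggregate excess demand [8]. Slow convergence caused by a flat objective is known for Fréchet means and related estimators [9, 10]. Here it is obtained for the loss of [1] with any fixed positive definite matrices that are not all equal. Our proofs use three classical ideas: an elliptic parametrix [11], superposition of hinge functions as in neural network approximation [12], and a change of measure in the style of Le Cam [13].

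Section 2 fixes notation and supplies two tools. Section 3 proves the representation theorem and examines its sharpness. Section 4 treats SAA and constrained problems.

## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $p\ge2$. Fix matrices $M_1,\ldots,M_p$, not necessarily symmetric, with $\langle M_jx,x\rangle\ge\mu|x|^2$ for some $\mu>0$. Put $F_j(x,\omega)=M_jx+Q_j(\omega)$ and $Q=(Q_1,\ldots,Q_p)\in\mathbb R^{np}$. The components of $Q$ may be dependent. With $B$ the unit simplex of $\mathbb R^p$ and $G$ symmetric positive definite, the gap function of [1] is
$$\psi(x,\omega)=\min_{\xi\in B}\max_{x'\in K}\Big\{\Big\langle\sum_j\xi_jF_j(x,\omega),x-x'\Big\rangle-\frac12|x-x'|_G^2\Big\}.\tag{1}$$
The ERM problem and its approximation, for an i.i.d. sequence $\omega_1,\omega_2,\ldots$, are
$$\min_{x\in K}\ \Theta(x):=\mathbb E[\psi(x,\omega)],\tag{2}$$
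$$\min_{x\in K}\ \Theta_k(x):=\frac1k\sum_{i=1}^k\psi(x,\omega_i).\tag{3}$$

The substitution $x\mapsto G^{1/2}x$, $F_j\mapsto G^{-1/2}F_j$ replaces $G$ by $I$ and $M_j$ by $G^{-1/2}M_jG^{-1/2}$. It preserves positive definiteness and the ranks of differences, so we take $G=I$. Number the criteria so that
$$r:=\operatorname{rank}(M_1-M_2)=\max_{i,j}\operatorname{rank}(M_i-M_j).$$

**Except in Lemma 10 and Corollary 14, we take $K=\mathbb R^n$ and use the coordinate $u=M_1x$.** Put $A_j=M_jM_1^{-1}$ and $Au=(A_1u,\ldots,A_pu)$, so that $A_1=I$. Then
$$\psi=\Psi(Au+Q),\qquad \Psi(F_1,\ldots,F_p):=\frac12\min_{\xi\in B}\Big|\sum_j\xi_jF_j\Big|^2.$$
The function $\Psi$ is nonnegative, even, locally Lipschitz, and homogeneous of degree two. Let $Y=\operatorname{range}(A_1-A_2)^T$, a subspace of dimension $r$, and write
$$u=y+z,\qquad y\in Y,\quad z\in Y^\perp.$$

For $\rho\in C_c(\mathbb R^{np})$, possibly signed, define
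$$T\rho(u)=\int\Psi(Au+Q)\rho(Q)\,dQ=\int\Psi(F)\rho(F-Au)\,dF.$$
Thus $\Theta=T\rho$ when $Q$ has density $\rho$.

Balls are closed and centered at the origin, and smooth means $C^\infty$. We put $m=2n+2$ and write $\|\cdot\|_U$ for the norm of the Sobolev space $H^m(U)$ on a ball $U$.

**Definition 1.** A law of $Q$ is *admissible* if it has a density in $C_c(\mathbb R^{np})$. A nonnegative $\rho\in C_c(\mathbb R^{np})$ is *flexible on $U$* if, for every smooth $g$, there are $\rho_g\in C_c(\mathbb R^{np})$ and $C_g<\infty$ such that
$$\int\rho_g=0,\qquad |\rho_g|\le C_g\rho,\qquad T\rho_g=g\ \text{ on }U.\tag{4}$$

Flexibility is preserved by positive scaling and by adding a nonnegative element of $C_c(\mathbb R^{np})$.

The following is the maximal inequality for functions that are uniformly Lipschitz in a finite-dimensional parameter [13, Example 19.7 and Corollary 19.35].

**Lemma 2.** *Let $U$ be a ball and let $|Q|\le b$ almost surely. There is $C>0$, depending only on $A$, $U$, and $b$, such that for all $a\in U$, $s>0$, and $k\ge1$,*
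$$\mathbb E\sup_{u\in U,\ |u-a|\le s}\big|(\Theta_k-\Theta)(u)-(\Theta_k-\Theta)(a)\big|\le \frac{Cs}{\sqrt k}.$$

We also need an approximate inverse for convolution with the functions $W_i(u)=|u|u_i$, $i=1,\ldots,n$.

**Lemma 3.** *For each ball $U$, there are a ball $U_1$ and bounded linear operators $P_i:H^m(U)\to H^n(\mathbb R^n)$ such that every $P_iv$ is supported in $U_1$ and*
$$\Big\|\sum_{i=1}^nW_i*P_iv-v\Big\|_U\le\frac14\|v\|_U.$$

*Proof.* Away from the origin, the Fourier transform of $|u|$ is $\gamma|\theta|^{-n-1}$ with $\gamma\ne0$. Let $E^0$ be the inverse transform of a smooth, real, even function equal to $\gamma^{-1}|\theta|^{n+1}$ for $|\theta|\ge1$. The derivatives of order $l$ of that function are $O(|\theta|^{n+1-l})$ at infinity. Hence, away from the origin, $E^0$ is smooth and rapidly decreasing with all its derivatives.

Multiply $E^0$ by a smooth compactly supported cutoff equal to one near the origin. The resulting distribution $E$ differs from $E^0$ by a Schwartz function. The transform of $\Gamma:=|u|*E-\delta_0$ is therefore a compactly supported distribution plus a Schwartz function, so $\Gamma$ is smooth.

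Set $E_i=\partial_iE/(n+1)$. Since $\sum_i\partial_iW_i=(n+1)|u|$, we have
$$\sum_iW_i*E_i=\delta_0+\Gamma,\qquad |\widehat{E_i}(\theta)|\le C(1+|\theta|)^{n+2}.$$
By homogeneity, the distributions $E_i^L=L^{-2n-2}E_i(\cdot/L)$ satisfy
$$\sum_iW_i*E_i^L=\delta_0+L^{-n}\Gamma(\cdot/L).$$

Let $v\mapsto\tilde v$ be a bounded linear extension from $H^m(U)$ to functions in $H^m(\mathbb R^n)$ supported in $2U$. Put $P_iv=E_i^L*\tilde v$. These operators are bounded into $H^{m-n-2}=H^n$ and have the required support property. The error to be estimated is $L^{-n}\Gamma(\cdot/L)*\tilde v$. On $3U$, every derivative of its kernel is $O(L^{-n})$, so a sufficiently large $L$ gives the assertion. □

## 3. Exact Representation by Expected Residuals

We first represent every small perturbation of $|u|^2$ exactly. We then use the difference between $M_1$ and $M_2$ to cancel the part $|y|^2$ of this quadratic.

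The first step uses scenarios in which $F_2,\ldots,F_p$ are large and nearly parallel. For $d=(d_2,\ldots,d_p)\in\mathbb R^{n(p-1)}$ with $d_2\ne0$, put $e(d)=d_2/|d_2|$. Given $0<\eta\le1/4$, choose a smooth probability density $\sigma_0$ with compact support in
$$\{d:\ d_2\ne0,\ |d_j-e(d)|<\eta\ \text{ for }j=2,\ldots,p\}.$$
By averaging, we make $\sigma_0$ invariant under the simultaneous action of the orthogonal group on the vectors $d_j$. Then $e(d)$ is uniform on the unit sphere. For $1\le i\le n$, put $\sigma_i(d)=(d_2)_i\sigma_0(d)$, so that $\int\sigma_i=0$ and $|\sigma_i|\le2\sigma_0$. For $\tau>0$ and $0\le i\le n$, define
$$\Phi_i^\tau(u)=\int\Psi\big(Au+(0,d/\tau)\big)\sigma_i(d)\,\mathrm dd.$$

**Lemma 4.** *If $\eta$ is small enough, there are $c_0,c_1,c_2>0$ with the following properties.*

(i) *$\Phi_0^\tau(u)\ge c_2|u|^2$ for all $u$ and $\tau$.*

(ii) *As $\tau\to0$, we have $\Phi_0^\tau\to c_0|u|^2$ and $\Phi_i^\tau\to c_1W_i$ for $1\le i\le n$, locally uniformly. Each difference from the limit, multiplied by any fixed $\chi\in C_c^\infty(\mathbb R^n)$, tends to zero in $W^{n+2,1}(\mathbb R^n)$.*

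*Proof.* (i) Let $x=M_1^{-1}u\ne0$. If $\langle e(d),x\rangle\ge|x|/2$, then $\langle d_j,x\rangle\ge0$ for all $j$. Every convex combination of the $p$ components of $Au+(0,d/\tau)$ then has inner product at least $\mu|x|^2$ with $x$, and hence has norm at least $\mu|x|$. The $\sigma_0$-probability of this event is positive and independent of $x$.

(ii) Define
$$J(u,d)=\frac12\inf_{t_2,\ldots,t_p\ge0}\Big|u+\sum_{j\ge2}t_jd_j\Big|^2,\qquad Du=\big((A_j-I)u\big)_{j\ge2}.$$
Fix $R$, let $|u|\le R$, and put $d'=d+\tau Du$. The convex hull of the components of $Au+(0,d/\tau)$ is
$$\Big\{u+\sum_{j\ge2}t_jd_j':\ t_j\ge0,\ \sum_{j\ge2}t_j\le1/\tau\Big\}.$$
For small $\tau$, we have $\langle d'_j,e(d)\rangle\ge1/2$ on the support of $\sigma_0$. The projection $\sum_jt_jd_j'$ of $-u$ onto the cone generated by the $d_j'$ has norm at most $|u|$. Its coefficients therefore satisfy $\sum_jt_j\le2R\le1/\tau$, and so
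$$\Psi\big(Au+(0,d/\tau)\big)=J(u,d').$$
Changing variables from $d$ to $d'$ gives, for $0<|u|\le R$,
$$\Phi_i^\tau(u)=|u|^2\kappa_i(u/|u|,\tau u),\qquad \kappa_i(\theta,w):=\int J(\theta,d)\sigma_i(d-Dw)\,\mathrm dd.\tag{5}$$

Although $J$ is not smooth, $\kappa_i$ is smooth on $S^{n-1}\times\mathbb R^n$. Indeed, for a fixed unit vector $\theta_0$ and an orthogonal matrix $O$,
$$\kappa_i(O\theta_0,w)=\int J(\theta_0,d)\sigma_i(Od-Dw)\,\mathrm dd.$$
This is smooth in $(O,w)$ because $J(\theta_0,\cdot)$ is bounded and measurable, and the map $O\mapsto O\theta_0$ has smooth local sections.

By invariance, $\kappa_0(\theta,0)$ is a constant $c_0$. The vector $(\kappa_i(\theta,0))_{i=1}^n$ is equivariant under the orthogonal group, so it equals $c_1\theta$ for a constant $c_1$. Write $t_-=\max\{-t,0\}$. The above bound on the coefficients $t_j$ allows us to compare the cone with the ray through $e(d)$, which gives, uniformly on the support of $\sigma_0$,
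$$J(\theta,d)=\tfrac12\big(1-\langle\theta,e(d)\rangle_-^2\big)+O(\eta).$$
With $\mathrm de$ the uniform probability on the sphere, it follows that
$$c_1=\int J(\theta,d)\langle\theta,d_2\rangle\sigma_0(d)\,\mathrm dd=\frac12\int\langle\theta,e\rangle_-^3\,\mathrm de+O(\eta).$$
We fix $\eta$ so small that $c_1>0$.

By (5) and Taylor's formula in $w$, each difference in (ii) has the form
$$\tau\sum_{l=1}^n|u|^2u_l\,\kappa_{il}(u/|u|,\tau u)$$
with smooth functions $\kappa_{il}$. Its derivatives of order $s$ are $O(\tau|u|^{3-s})$ on $0<|u|\le R$, and these are integrable for $s\le n+2$. They are also the weak derivatives, since integration by parts outside $|u|=\varepsilon$ leaves boundary terms of size $O(\varepsilon^{n+3-s})$. This proves both kinds of convergence. Finally, (i) gives $c_0\ge c_2>0$. □

**Lemma 5.** *There is $c>0$ such that, for every ball $U$, some $\delta>0$ has the following property. If $\|v\|_U\le\delta$, then there are a constant $\beta$ and a nonzero, nonnegative $\rho\in C_c(\mathbb R^{np})$, flexible on $U$, such that*
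$$T\rho-\beta=|u|^2+v\ \text{ on }U,\qquad T\rho-\beta\ge c|u|^2-1\ \text{ on }\mathbb R^n.\tag{6}$$

*Proof.* Put $c=c_2/(4c_0)\le1/4$. Take $P_i$ and $U_1$ from Lemma 3, and define
$$\mathcal L_\tau g=c_1^{-1}\sum_{i=1}^n(\Phi_i^\tau*P_ig)\big|_U,\qquad g\in H^m(U).$$
Only the values of the kernels on $U-U_1$ enter this formula. By Young's inequality, convolution is a bounded bilinear map from $W^{n+2,1}\times H^n$ to $H^m$. Lemmas 3 and 4 thus give $\|\mathcal L_\tau-I\|\le1/2$ for small $\tau$. In particular, $\mathcal L_\tau$ is invertible on $H^m(U)$ and $\|\mathcal L_\tau^{-1}\|\le2$.

Choose an even, nonnegative $\nu\in C_c^\infty(\mathbb R^n)$ that is positive on $U_1$ and satisfies $c_0\int\nu=1$. Consider the following densities in the variables $(a,d)$, the second of which is signed:
$$\nu(a)\sigma_0(d),\qquad c_1^{-1}\sum_{i=1}^n(P_i\mathcal L_\tau^{-1}g)(a)\,\sigma_i(d).$$
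Let $\bar\rho$ and $\rho_g$ be the densities of their images under the linear isomorphism
$$(a,d)\longmapsto Q=(0,d/\tau)-Aa.$$
The space $H^n(\mathbb R^n)$ embeds in the bounded continuous functions. Hence $\bar\rho,\rho_g\in C_c(\mathbb R^{np})$, and
$$\int\rho_g=0,\qquad|\rho_g|\le C_1\|g\|_U\,\bar\rho,\tag{7}$$
where $C_1$ does not depend on $g$ or on small $\tau$. Since $Au+Q=A(u-a)+(0,d/\tau)$, we also have
$$T\bar\rho=\Phi_0^\tau*\nu\ \text{ on }\mathbb R^n,\qquad T\rho_g=g\ \text{ on }U.\tag{8}$$

Let $\beta=c_0\int|a|^2\nu(a)\,da$. By Lemma 4 and the evenness of $\nu$,
$$T\bar\rho\ge4c|u|^2,\qquad T\bar\rho=|u|^2+\beta+g_\tau,$$
where $g_\tau\to0$ in $H^m(U)$ and locally uniformly. Put $\varepsilon=\min\{1/2,1/(2\beta)\}$ and $\delta=\varepsilon/(2C_1)$. Fix $\tau$ so small that $\|g_\tau\|_U\le\delta$ and that $|g_\tau|\le1/2$ wherever $c|u|^2\le\beta$.

Now take $\rho=\bar\rho+\rho_{v-g_\tau}$. By (7), $\rho\ge(1-\varepsilon)\bar\rho$. Relations (7) and (8) therefore give flexibility and the equality in (6). As $\Psi\ge0$, we also have $T\rho\ge(1-\varepsilon)T\bar\rho$. If $c|u|^2\ge\beta$, this yields
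$$T\rho-\beta\ge2c|u|^2-\beta\ge c|u|^2.$$
Otherwise it yields
$$T\rho-\beta\ge\tfrac12|u|^2-\varepsilon\beta-\tfrac12\ge c|u|^2-1.\qquad\square$$

The next lemma supplies the negative curvature.

**Lemma 6.** *For each ball $U$, there is a smooth function $h\ge-|y|^2$, with equality on $U$, having the following property. There are nonnegative $\rho_R\in C_c^\infty(\mathbb R^{np})$ and constants $\beta_R$ such that $h_R:=T\rho_R-\beta_R$ converges to $h$ as $R\to\infty$, locally uniformly with all derivatives. Moreover, $h_R\ge-C(1+|u|)$ with $C$ independent of $R$.*

*Proof.* If $r=0$, take all the functions to be zero. Otherwise, an orthonormal basis of $Y$ expresses $|y|^2$ as a positive combination of functions $\ell^2$, where
$$\ell(u)=\langle e,(A_1-A_2)u\rangle,\qquad |e|=1.$$
It suffices to prove the lemma with $\ell^2$ in place of $|y|^2$.

Put $q=(e,e,2e,\ldots,2e)\in\mathbb R^{np}$ and $w_\xi=\sum_j\xi_jF_j+R\big(\sum_{j\ge3}\xi_j\big)e$. Then
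$$\frac{\Psi(F+Rq)-R^2/2}{R}=\min_{\xi\in B}\Big\{\langle e,w_\xi\rangle+\frac{|w_\xi|^2}{2R}\Big\}.$$
Dropping the square shows that this expression is always at least $-|F|$, and that it is at least $\min_{j=1,2}\langle e,F_j\rangle$ when $R\ge2|F|$. The first two vertices of $B$ give the upper bound $\min_{j=1,2}\langle e,F_j\rangle+|F|^2/(2R)$. Adding the corresponding expression for $-e$, we obtain
$$\Psi_R(F):=\frac{\Psi(F+Rq)+\Psi(F-Rq)-R^2}{R}\longrightarrow-|\langle e,F_1-F_2\rangle|$$
locally uniformly, with $\Psi_R(F)\ge-2|F|$.

Choose an even probability density $\pi\in C_c^\infty(\mathbb R)$ that equals its maximum throughout $\ell(U)$. Choose a probability density $\zeta\in C_c^\infty(\mathbb R^{np})$ under which $\langle e,Q_1-Q_2\rangle$ has density $\pi$. A product density in suitable linear coordinates will do. Set
$$\rho_R=\frac{\zeta(\cdot-Rq)+\zeta(\cdot+Rq)}{R\,\pi(0)},\qquad \phi(t)=\int|t+s|\pi(s)\,ds.$$
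Then
$$\pi(0)T\rho_R(u)-R=\int\Psi_R(F)\zeta(F-Au)\,dF\longrightarrow-\phi(\ell(u)).$$
The convergence is locally uniform with all derivatives, since these fall on $\zeta$. The integral is at least $-C(1+|u|)$.

Finally, $\phi$ is even and $\phi''(t)=2\pi(t)$. Thus $\phi(t)-\phi(0)\le\pi(0)t^2$, with equality on $\ell(U)$. Take $h=(\phi(0)-\phi\circ\ell)/\pi(0)$ and $\beta_R=(R-\phi(0))/\pi(0)$. □

We can now prove the main result.

**Theorem 7.** *Let $K=\mathbb R^n$, let $U$ be a ball, and let $f$ be a smooth function with $f(u)\le C(1+|u|^2)$ for some $C$. There are an admissible law, whose density is flexible on $U$, and constants $\alpha,\lambda>0$ and $\beta$ such that*
$$\Theta=\alpha f+\lambda|z|^2+\beta\ \text{ on }U,\qquad \Theta\ge\alpha f+\beta\ \text{ on }\mathbb R^n.\tag{9}$$
*In particular, if $M_1-M_2$ is nonsingular, then $\Theta=\alpha f+\beta$ on $U$.*

*Proof.* Take $h$ and $h_R$ from Lemma 6 for the ball $U$, and take $c$ from Lemma 5. Choose a ball $U'\supset U$ so large that, for every $R$,
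$$c|u|^2-1+h_R(u)\ge\frac c2(1+|u|^2)\qquad(u\notin U').\tag{10}$$
Let $\delta$ be given by Lemma 5 for $U'$. Choose $\varepsilon>0$ such that $\|\varepsilon f\|_{U'}\le\delta/2$ and $\varepsilon f\le\frac c2(1+|u|^2)$ everywhere. Then fix $R$ with $\|h-h_R\|_{U'}\le\delta/2$.

Apply Lemma 5 on $U'$ to $v=\varepsilon f+h-h_R$, obtaining $\rho$ and a constant $\beta'$. Put
$$g=T(\rho+\rho_R)-\beta'-\beta_R.$$
On $U'$ we have
$$g=|u|^2+h+\varepsilon f\ge|z|^2+\varepsilon f,$$
with equality on $U$. Outside $U'$, (6) and (10) give $g\ge\varepsilon f$. Dividing $\rho+\rho_R$ by its integral produces a flexible probability density for which (9) holds. □

The growth condition on $f$ is irrelevant to the equality in (9), since $f$ can be cut off outside $U$. The constants $\alpha$ and $\beta$ cannot be omitted. Indeed, $\Theta$ is nonnegative, and it is semiconcave with a constant that depends only on the matrices.

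The next theorem determines when [1, Corollary 11] extends to the unconstrained ERM problem. It also shows that $r$ is the correct number of free variables for two criteria.

**Theorem 8.** *Let $K=\mathbb R^n$.*

(i) *If $M_1=\cdots=M_p$, then $\Theta$ is convex for every law with $\mathbb E|Q|^2<\infty$. Otherwise, for some admissible law, $\Theta$ has infinitely many strict local minimizers that are not global.*

(ii) *If $p=2$ and $\mathbb E|Q|^2<\infty$, then $\Theta$ is convex on every line parallel to $Y^\perp$. Hence it cannot be strictly concave on a relatively open ball in an affine subspace of dimension greater than $r$.*

*Proof.* If $A_jw=w$ for every $j$, then
$$\Psi(F+tAw)=\tfrac12\operatorname{dist}\big(-tw,\operatorname{conv}\{F_1,\ldots,F_p\}\big)^2$$
is convex in $t$. Taking expectations proves both convexity assertions. An affine subspace of dimension greater than $r$ has a nonzero direction in $Y^\perp$, which finishes (ii).

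If the matrices are not all equal, choose a unit vector $e\in Y$ and write $t=\langle e,u\rangle$. Apply Theorem 7 on the unit ball to
$$f(u)=e^{-1/t^2}\sin(1/t)+|u-te|^2,$$
where the first term is zero at $t=0$. That term has a sequence of strict local minimizers $t_l\to0$ whose values are negative and tend to zero. By (9), the points $t_le$ are strict local minimizers of $\Theta$, and all but finitely many are not global. □

For $p\ge3$ and $r<n$, we do not give an explicit matrix criterion for all smooth functions to be representable. There is, however, only one kind of obstruction.

**Theorem 9.** *For $K=\mathbb R^n$ and any fixed positive definite $M_1,\ldots,M_p$, exactly one of the following statements holds.*

(i) *For every smooth $f$ and every ball $U$, some admissible law gives $\Theta=\alpha f+\beta$ on $U$ with $\alpha>0$.*

(ii) *There is a nonzero symmetric matrix $\Sigma$ such that $\operatorname{tr}(\Sigma\nabla^2\Theta)\ge0$, in the sense of distributions, for every admissible law.*

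*Proof.* The function $f=-\langle u,\Sigma u\rangle$ shows that the statements are incompatible. Consider the convex cone
$$\mathcal H=\{\nabla^2T\zeta(0):\ 0\le\zeta\in C_c^\infty(\mathbb R^{np})\}.$$
If it is not the whole space of symmetric matrices, it lies in a half-space $\{X:\operatorname{tr}(\Sigma X)\ge0\}$ with $\Sigma\neq0$. Translating $\zeta$ by $Aa$ gives the same inequality for the Hessian at every point $a$. Mollifying an admissible density and passing to the limit proves (ii).

Otherwise, choose $\zeta$ with $\nabla^2T\zeta(0)=-2I$. As $\Psi$ is even, we may symmetrize $\zeta$, so that $T\zeta$ is even. For $\zeta_R=R^{-np}\zeta(\cdot/R)$, homogeneity gives
$$h_R(u):=T\zeta_R(u)-T\zeta_R(0)=R^2\big(T\zeta(u/R)-T\zeta(0)\big)\longrightarrow-|u|^2$$
locally uniformly with all derivatives. For small $\varepsilon>0$ and large $R$, Lemma 5 applies to $v=\varepsilon f-|u|^2-h_R$. Adding $\zeta_R$ to the resulting $\rho$ and normalizing proves (i). □

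## 4. Sample Average Approximation

We now examine the conclusion of [1, Theorem 16]. The first lemma is stated in the original variable $x$.

**Lemma 10.** *Let $K$ be closed and convex with $0\in K$, and let $|Q|\le b$ almost surely, where $b>0$. Problems (2) and (3) have optimal solutions, and all of them satisfy $|x|\le C_0b$, where $C_0$ depends only on $\mu$.*

*Proof.* Put $s=\min\{1,\mu\}$ and take $x'=(1-s)x$ in (1). For $x\in K$, this gives
$$\psi(x,\omega)\ge s|x|\big(\mu|x|/2-b\big).$$
On the other hand, $\psi(0,\omega)\le b^2/2$. For a suitable $C_0$, every $x\in K$ with $|x|>C_0b$ is thus worse than the origin in every scenario. Existence follows by continuity. □

Flexibility lets us perturb $\Theta$ by a smooth function at the scale of the sampling error. This forces the sample problems to explore the nearly optimal points.

**Lemma 11.** *Let $K=\mathbb R^n$, and let the law be admissible with density $\rho$ flexible on $U$. Let $g$ be smooth. Suppose that points $a_k\in U$, nonempty compact sets $V_k\subset U$, and numbers $s_k>0$ satisfy, for all large $k$,*
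$$\Theta(a_k)-\min\Theta\le\frac{s_k}{\sqrt k},\qquad |u-a_k|\le s_k\le g(u)-g(a_k)\quad(u\in V_k).$$
*Let $\mathcal E_k$ be the event $\Theta_k(a_k)<\min_{V_k}\Theta_k$. Then $\liminf_k\mathbb P(\mathcal E_k)>0$, and almost surely infinitely many of the events $\mathcal E_k$ occur.*

*Proof.* Choose $b$ to bound the support of $\rho$, take $C$ from Lemma 2, and put $t=2C+1$. By (4), $\rho_k=\rho+t\rho_g/\sqrt k$ is a probability density for large $k$, supported within the support of $\rho$. For $u\in V_k$,
$$T\rho_k(u)-T\rho_k(a_k)\ge\frac{(t-1)s_k}{\sqrt k}=\frac{2Cs_k}{\sqrt k}.$$
If the $k$ samples are drawn from $\rho_k$, Lemma 2 and Markov's inequality show that $\mathcal E_k$ has probability at least $1/2$. The Cauchy–Schwarz inequality and (4) now give
$$\frac14\le\mathbb P(\mathcal E_k)\Big(\int_{\{\rho>0\}}\frac{\rho_k^2}{\rho}\Big)^k\le\mathbb P(\mathcal E_k)\Big(1+\frac{t^2C_g^2}{k}\Big)^k\le\mathbb P(\mathcal E_k)\exp(t^2C_g^2).$$
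This proves the first assertion and shows that $\limsup_k\mathcal E_k$ has positive probability. That event is invariant under finite permutations of the samples. By the Hewitt–Savage zero–one law [14], it has probability one. □

**Theorem 12.** *Let $K=\mathbb R^n$, and let $S$ be any nonempty compact subset of $Y$. There is an admissible law for which, in the coordinate $u=M_1x$, the solution set of (2) is $S$ and, almost surely, every sequence of optimal solutions of (3) has exactly $S$ as its set of accumulation points. If $M_1-M_2$ is nonsingular, $S$ can be any nonempty compact subset of $\mathbb R^n$.*

*Proof.* Choose a bounded, nonnegative smooth function $f$ with zero set $S$, and a ball $U$ containing $S$ in its interior. For the law given by Theorem 7, $\Theta$ equals $\beta$ on $S$ and exceeds $\beta$ elsewhere.

The functions $\Theta_k$ are uniformly Lipschitz on bounded sets, so the strong law gives $\Theta_k\to\Theta$ locally uniformly, almost surely. Together with Lemma 10, this shows that every sequence of solutions of (3) accumulates only in $S$ and eventually lies in $U$.

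For $a\in S$ and small $\varepsilon>0$, apply Lemma 11 with
$$a_k=a,\quad V_k=\{u\in U:|u-a|\ge\varepsilon\},\quad s_k=\operatorname{diam}U,\quad g(u)=\frac{\operatorname{diam}U}{\varepsilon^2}|u-a|^2.$$
Almost surely, for infinitely many $k$, all solutions of (3) are within $\varepsilon$ of $a$. Let $a$ range over a countable dense subset of $S$ and $\varepsilon$ over small positive rationals. Since a set of accumulation points is closed, the assertion follows. □

Uniqueness of the ERM solution does not yield a rate.

**Theorem 13.** *Let $K=\mathbb R^n$, suppose that the matrices are not all equal, and let $\varepsilon_k>0$ tend to zero. There is an admissible law for which $\Theta$ is smooth near the origin and has the origin as its unique minimizer, while the events*
$$\{\text{every optimal solution of (3) satisfies }|u|>\varepsilon_k\}$$
*have probabilities bounded away from zero for large $k$, and almost surely occur infinitely often.*

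*Proof.* Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes exactly on the unit ball and equals one for $|u|\ge2$. For each $l\ge1$, only finitely many $k$ satisfy $2l\varepsilon_k>1$. Choose $\gamma_l>0$ such that $\gamma_l\le2^{-l}\varepsilon_k/k$ for these $k$, and such that $\gamma_l\chi(l\,\cdot)$ has $C^l$ norm at most $2^{-l}$. Then
$$f(u)=\sum_{l\ge1}\gamma_l\chi(lu)$$
is smooth and bounded and vanishes only at the origin. It satisfies $f(u)\le\varepsilon_k/k$ whenever $|u|=2\varepsilon_k$.

Apply Theorem 7 on a ball of radius greater than $2\sup_k\varepsilon_k$. The origin is the unique minimizer of $\Theta$. Take a unit vector $e\in Y$ and put
$$a_k=2\varepsilon_ke,\qquad V_k=\{|u|\le\varepsilon_k\},\qquad s_k=3\varepsilon_k,\qquad g(u)=-3\langle e,u\rangle.$$
Since $\Theta(a_k)-\Theta(0)\le\alpha\varepsilon_k/k$, Lemma 11 applies. On its event $\mathcal E_k$, no solution of (3) belongs to $V_k$. □

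For comparison, with a single criterion $\Theta$ is a strongly convex quadratic, and the root mean square error of SAA is $O(k^{-1/2})$.

Finally, we transfer the examples to constrained problems, returning to the variable $x$.

**Corollary 14.** *Let $K$ be closed and convex, let $x_0\in\operatorname{int}K$, and suppose that the matrices are not all equal. For each statement below, there is an admissible law for which it holds on $K$.*

(i) *Problem (2) has infinitely many strict local minimizers that are not global.*

(ii) *For a given nonempty compact $S\subset Y$ and any sufficiently small $t>0$, the conclusions of Theorem 12 hold with the set $x_0+tM_1^{-1}S$.*

(iii) *For a given positive sequence $\varepsilon_k\to0$, the conclusions of Theorem 13 hold with minimizer $x_0$ and with $|x-x_0|$ in place of $|u|$.*

*Proof.* A translation of $x$ only shifts the law of $Q$, so assume that $x_0=0$. Start from an unconstrained example with $|Q|\le b$, fix any $R\ge C_0b$, and replace $Q$ by $tQ$.

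For $|x|\le tR$, both $x$ and the unconstrained maximizer $x-\sum_j\xi_j(M_jx+tQ_j)$ in (1) have norm $O(t)$, uniformly in $\xi$ and $\omega$. They lie in $K$ when $t$ is small. By homogeneity, for $|x|\le R$, the new gap function at $tx$ is then $t^2$ times the original unconstrained gap function at $x$.

By Lemma 10, the map $x\mapsto tx$ carries the original solution sets of (2) and (3) onto the new ones. It also preserves strict local minimizers in $|x|<R$. Statements (i) and (ii) follow from Theorems 8 and 12, with $R$ sufficiently large. For (iii), apply Theorem 13 to the sequence $\sqrt{\varepsilon_k}$, which absorbs the factor $t$ and the change of coordinates. □

## References

[1] H.-Q. Ma, N.-J. Huang, M. Wu, and D. O'Regan, "A new gap function for vector variational inequalities with an application," *Journal of Applied Mathematics*, vol. 2013, Article ID 423040, 2013.

[2] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

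[3] X. Chen and M. Fukushima, "Expected residual minimization method for stochastic linear complementarity problems," *Mathematics of Operations Research*, vol. 30, pp. 1022–1038, 2005.

[4] M. J. Luo and G. H. Lin, "Expected residual minimization method for stochastic variational inequality problems," *Journal of Optimization Theory and Applications*, vol. 140, pp. 103–116, 2009.

[5] R. P. Agdeppa, N. Yamashita, and M. Fukushima, "Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem," *Pacific Journal of Optimization*, vol. 6, pp. 3–19, 2010.

[6] Y. Zhao, J. Zhang, X. Yang, and G.-H. Lin, "Expected residual minimization formulation for a class of stochastic vector variational inequalities," *Journal of Optimization Theory and Applications*, 2017, doi:10.1007/s10957-016-0939-5.

[7] D.-D. Dong, G.-J. Tang, and H.-M. Qiu, "On the unconstrained optimization reformulations for a class of stochastic vector variational inequality problems," *Journal of Inequalities and Applications*, 2023, doi:10.1186/s13660-023-03011-2.

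[8] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, pp. 15–21, 1974.

[9] C. Schötz, "Arbitrary rates of convergence for projected and extrinsic means," arXiv preprint, 2019.

[10] S. Hundrieser, B. Eltzner, and S. F. Huckemann, "A lower bound for estimating Fréchet means," arXiv:2402.12290, 2024.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd edition, Springer, Berlin, 1990.

[12] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *Journal of Machine Learning Research*, vol. 18, no. 19, pp. 1–53, 2017.

[13] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[14] E. Hewitt and L. J. Savage, "Symmetric measures on Cartesian products," *Transactions of the American Mathematical Society*, vol. 80, pp. 470–501, 1955.
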